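# Zero-Error Capacity with Lists of Size at Least Three Need Not Be a Limit and Cannot Be Computed

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a list size $\ell\ge3$, and let $M_n^*$ be the maximum size of a length-$n$ code that can be decoded without error into lists of size $\ell$ over a discrete memoryless channel. This is the maximum code size under an $(\ell+1)$-wise distance criterion. We construct a channel for which the upper and lower limits of $\frac1n\log M_n^*$ differ by at least one bit. We also prove that no algorithm, given a channel with rational transition probabilities, approximates either limit to within $1/3$ bit. Both conclusions persist when the required distance is a sufficiently small positive fraction of $n$, depending on the channel. The proofs force every nearly optimal code to carry an expanding system of permutations of its coordinates that approximately satisfies prescribed equations. The alphabets are finite but very large, and the list sizes $1$ and $2$ are not covered.

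## I. Introduction

Given a channel with a finite input alphabet $\mathcal X$, a basic problem of zero-error information theory is to find the maximal size $M_n^*$ of a code in $\mathcal X^n$ for which every channel output is compatible with at most $\ell$ codewords. The case $\ell=1$ is Shannon's problem on the capacity of a graph [2], [3]. Elias [4] studied larger lists and showed that the optimal rate approaches a single-letter expression as $\ell\to\infty$. For fixed $\ell$, the problem contains perfect hashing [5] and the capacity of uniform hypergraphs of Körner and Marton [6]. Only bounds are known in general. Since a product of two list-decodable codes need not have the same list size, even the convergence of $\frac1n\log M_n^*$ is not automatic.

Chang, Chen, Tan, Wang and Han [1] gave an exact formula for the maximum code size under an arbitrary pairwise distance, and deduced a general formula for the zero-error capacity. They asked for a counterpart under a multi-wise distance constraint. One would hope to use such a formula to identify the asymptotic rate, or at least to bound it with arbitrary accuracy. We show that neither is possible in general. For every fixed $\ell\ge3$, we prove the following.

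1. There is a discrete memoryless channel for which
$$\limsup_{n\to\infty}\tfrac1n\log M_n^*\ \ge\ 1+\liminf_{n\to\infty}\tfrac1n\log M_n^*$$
(Theorem 3).
2. No algorithm that takes a rational channel matrix as input approximates either limit to within $1/3$ bit (Theorem 4). Moreover, no algorithmically generated family of converse bounds is tight for all channels (Corollary 1).
3. Both facts follow from a reduction that turns any finite system of permutation equations, together with an expansion requirement, into a channel (Theorems 1 and 2).

Alon and Lubetzky [7] showed that no fixed number of block lengths suffices to approximate the capacity of a graph. Manin [8] asked whether the asymptotic bound for the Hamming distance is computable. Boche and Deppe [9], [10] proved non-computability results in which the transition probabilities are computable real numbers, so that even the zero pattern of the channel cannot be determined. In our problem the zero pattern is given. Undecidability or uncomputability is also known for channels with memory [11], network coding [12], Gaussian networks [13] and quantum channels [14], [15]. Our channels are classical and memoryless, with one sender and one receiver.

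The main tool that we borrow is the theorem of Kun and Thom [16] that the almost automorphisms of an expanding approximate action of a Kazhdan group cluster into a finite group. Appendix A proves the quantitative version that we need, together with an estimate of the order of that group.

Section II bounds the code size in terms of two pairwise tests, and Section III designs the tests. Section IV derives the asymptotic results. Open problems are collected in Section V.

## II. Maximal Code Size under a Multi-Wise Distance

Logarithms are to base $2$, $h_2$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. For two words, or two permutations, $d_H$ is the *fraction* of positions at which they differ. For a function $\varphi$ of two letters and words $x,y$ of length $n$, put
$$\bar\varphi(x,y)\triangleq\frac1n\sum_{i=1}^n\varphi(x_i,y_i).$$
We use two forms of the Gilbert–Varshamov (GV) bound over an alphabet of size $q$. For $0<\delta\le1/2$, there is a code of relative distance at least $\delta$ and rate at least $(1-\delta)\log q-h_2(\delta)$. There is also a code with at least $(q^\delta/2)^n$ words, any two of which agree in at most $\delta n$ positions.

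### A. Relation to Zero-Error List Decoding

An *$(\ell+1)$-wise distance* is a symmetric function $\mu:\mathcal X^{\ell+1}\to\{0,1\}$, extended to words by summing over positions. Let $M_n^*(d)$ be the maximal size of a code in $\mathcal X^n$ in which any $\ell+1$ distinct codewords have distance at least $d$.

For a channel $P_{Y|X}$, set $\mu=0$ exactly when the $\ell+1$ inputs can produce a common output. A code is then decodable without error into lists of size $\ell$ if and only if its distance is at least $1$. Thus $M_n^*=M_n^*(1)$.

Call $\mu$ *proper* if it vanishes whenever two of its arguments coincide. A proper $\mu$ is the indicator of the edge set of an $(\ell+1)$-uniform hypergraph, which is the setting of [6].

Every proper $\mu$ with $|\mathcal X|\ge\ell$ comes from a rational channel. Take as outputs all $\ell$-subsets of $\mathcal X$ and all $(\ell+1)$-subsets on which $\mu=0$, and send each input uniformly to the outputs that contain it. It therefore suffices to construct proper distances.

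### B. Bounds on $M_n^*(d)$ through Two Pairwise Tests

**Definition 1.** A *test pair* on a finite alphabet $\mathcal A$ consists of two rational-valued functions $f,g:\mathcal A^2\to[-1,1]$ that vanish on the diagonal. They need not be symmetric. For a real number $\theta$, a set $\mathcal S\subseteq\mathcal A^n$ is *$\theta$-admissible* if all distinct $x,y\in\mathcal S$ satisfy
$$\bar f(x,y)\ge\theta\qquad\text{and}\qquad\max\{\bar g(x,y),\bar g(y,x)\}\ge\theta.\tag{1}$$
Let $K_n(\theta)$ be the maximal size of such a set.

**Theorem 1.** *From $\ell\ge3$, a test pair and a rational $\theta\in(0,1]$, one can compute a finite alphabet $\mathcal X$, a proper $(\ell+1)$-wise distance on it, an integer $B$ and a rational $\delta_0>0$ such that, for every $n$,*
$$\tfrac12\,2^{(B-1)n}K_n(\theta)\ \le\ M_n^*(\delta_0n)\ \le\ M_n^*(1)\ \le\ 2\ell\,2^{Bn}K_n(-\theta).\tag{2}$$

*Proof.* Put $\epsilon=\theta/(8(\ell+1)^2)$, and choose an integer $q$ with $q^\epsilon\ge2|\mathcal A|$. Let $B$ be a multiple of all denominators of $f$ and $g$, so large that
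$$B\ge1/\epsilon,\qquad(B^3+1)2^{-\theta B/2}\le\tfrac12,\qquad|\mathcal A|\,q\,(2B+1)\le2^{\theta B}.\tag{3}$$
Set $\delta_0=1/(4B)$ and
$$\mathcal X\triangleq\mathcal A\times[q]\times\{0,1\}^{B^3}.$$
The three components of a letter are its *symbol*, its *name* and its *label*. The first $B$ bits of the label are its *core*.

On $\ell+1$ letters, let $\mu=0$ if two of them coincide or one of the following conditions holds, and let $\mu=1$ otherwise.

- **(C0)** All symbols are equal and all cores are equal.
- **(C1)** Some $\ell$ of the letters share a symbol $a$ and a name, and the remaining letter has a symbol $a'\ne a$. The labels of the $\ell$ letters agree in their first $B(1+f(a,a'))$ bits.
- **(C2)** Some $\ell-1$ of the letters share a symbol $a$ and a name, and the other two share a symbol $a'\ne a$ and a name. The labels in the first group agree in their first $B(1+g(a,a'))$ bits. Those in the second group agree in their first $B(1+g(a',a))$ bits.

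The middle inequality in (2) holds because distances are integers.

*1) Achievability.* The *overlap* of two label sequences is the sum, over the $n$ positions, of the length of the longest common prefix of the two labels.

By the GV bound, there are at least $2^{(B-1)n}$ core sequences at pairwise relative distance at least $1/(2B)$. Complete them to label sequences with independent uniform bits. Fix one sequence and integers $b_1,\dots,b_n\in[0,B^3]$. The expected number of other sequences that agree with it in the first $b_i$ bits at every position $i$ is at most
$$2^{Bn-\sum_i\min(b_i,B)}\cdot2^{-\sum_i\max(b_i-B,0)}=2^{Bn-\sum_ib_i}.$$
Take a union bound over $(b_i)$. By (3), the fixed sequence has overlap at least $(1+\theta/2)Bn$ with some other sequence with probability at most $1/2$. After expurgation, we have a set $\mathcal T$ of at least $\frac122^{(B-1)n}$ label sequences such that
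$$\text{any two members of }\mathcal T\text{ have overlap less than }(1+\theta/2)Bn.\tag{4}$$
In particular, two members have equal labels in at most $2n/B^2\le\epsilon n$ positions.

Let $\mathcal S$ be $\theta$-admissible. By the choice of $q$, we can give each $x\in\mathcal S$ a name sequence $\nu(x)$ so that any two of these agree in at most $\epsilon n$ positions. The code is
$$\mathcal C=\{(x,\nu(x),\lambda):x\in\mathcal S,\ \lambda\in\mathcal T\}.$$
The codewords with a given $x$ form a *fiber*. Consider $\ell+1$ distinct codewords.

Suppose first that they lie in one fiber. Their cores are not all equal in at least $n/(2B)$ positions. Two of their letters coincide in at most $(\ell+1)^2n/B^2\le n/(4B)$ positions. Hence their distance is at least $\delta_0n$.

Suppose next that they meet several fibers, and assume that their distance is less than $\delta_0n$. Call a position *ordinary* if $\mu=0$ there, codewords in different fibers have different names there, and codewords in the same fiber have different labels there. The number of other positions is less than
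$$\big(\delta_0+(\ell+1)^2\epsilon\big)n\le\theta n/4.$$
By (1), distinct members of $\mathcal S$ differ in at least $\theta n$ positions. So the symbols are not all equal at some ordinary position, and (C1) or (C2) holds there. It follows that the codewords lie in exactly two fibers, with multiplicities $(\ell,1)$ or $(\ell-1,2)$.

In the first case, let the fibers be those of $x$ and $y$, respectively. At every ordinary position $i$, either (C0) or (C1) holds. Any two of our codewords in the fiber of $x$ therefore share at least $B(1+f(x_i,y_i))$ initial label bits there. Their overlap is at least
$$Bn\big(1+\bar f(x,y)-2\cdot\theta/4\big)\ge(1+\theta/2)Bn,$$
which contradicts (4). In the second case, name the two fibers so that $\bar g(x,y)\ge\theta$. Each contains at least two of our codewords, and the same calculation with (C2) contradicts (4). This proves the lower bound in (2).

*2) Converse.* Let $\mathcal C$ have distance at least $1$. A *profile* is a vector $b\in\{0,\dots,2B\}^n$ with $\sum_ib_i\le(1-\theta)Bn$. Two codewords lie in the same *$b$-class* if, at every position $i$, they have the same symbol, the same name and the same first $b_i$ label bits.

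A codeword is *crowded* if its $b$-class has at least $\ell$ members for every profile $b$. By (3), the number of codewords that are not crowded is at most
$$\ell\,\big(|\mathcal A|\,q\,(2B+1)\big)^n2^{(1-\theta)Bn}\le\ell\,2^{Bn}.$$

Fix a core sequence, and let $\mathcal S$ be the set of symbol sequences of the crowded codewords with that core sequence. By (C0), each member of $\mathcal S$ comes from at most $\ell$ of these codewords. We show that $\mathcal S$ is $(-\theta)$-admissible. Let distinct $x,y\in\mathcal S$ come from the crowded codewords $z,z'$.

If $\bar f(x,y)<-\theta$, then $b_i=B(1+f(x_i,y_i))$ is a profile. Take $z'$ together with $\ell$ members of the $b$-class of $z$. They satisfy (C1) wherever $x_i\ne y_i$. Wherever $x_i=y_i$, we have $b_i=B$, so they satisfy (C0). Their distance is zero, which is impossible.

If both $\bar g(x,y)<-\theta$ and $\bar g(y,x)<-\theta$, use the profiles $B(1+g(x_i,y_i))$ for $z$ and $B(1+g(y_i,x_i))$ for $z'$. Take $\ell-1$ members of the first class and two members of the second. They satisfy (C2) or (C0) at every position, which is again impossible.

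Summing over core sequences gives $|\mathcal C|\le\ell2^{Bn}(1+K_n(-\theta))$. Since $K_n(-\theta)\ge1$, the upper bound follows. ∎

We add two comments. First, the converse adapts the counting of own subsets that is used for cover-free families [17]. Secondly, the hypothesis $\ell\ge3$ provides two different ways to split $\ell+1$ codewords between two fibers, and hence two separate tests. The second split produces the maximum in (1). Because of this maximum, a product of admissible sets need not be admissible.

## III. Encoding Permutation Systems by Test Pairs

For permutations $(\pi_s)_{s\in S}$ of $[n]$ and a set $Z\subseteq[n]$, put
$$\partial Z\triangleq\frac1n\sum_{s\in S}\big|\{i:\mathbf 1_Z(\pi_si)\ne\mathbf 1_Z(i)\}\big|.$$
The family is *$(h,\eta)$-expanding* if $\partial Z\ge h\min(z,1-z)-\eta$ for every $Z$, where $z=|Z|/n$.

**Definition 2.** A *permutation system* $\Pi$ consists of a finite set $W$ with at least two elements, a distinguished element $e\in W$, a set of triples $\mathcal R\subseteq W^3$, a subset $S\subseteq W$ and a rational $h\in(0,1]$. An *$\eta$-solution of length $n$* is a family $(\pi_w)_{w\in W}$ of permutations of $[n]$ such that

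- $\pi_e=\mathrm{id}$;
- $d_H(\pi_a\pi_b,\pi_c)\le\eta$ for all $(a,b,c)\in\mathcal R$;
- $(\pi_s)_{s\in S}$ is $(h,\eta)$-expanding.

A $0$-solution is called *exact*.

Any finite list of group equations can be put in this form by adding a symbol for each inverse and each prefix. In an $\eta$-solution, an equation of length $k$ then holds up to distance $2k\eta$.

**Theorem 2.** *From $\Pi$ and a rational $\eta>0$, one can compute a test pair and rationals $\theta,\gamma\in(0,1]$, with $1/\gamma$ an integer, such that the following hold for every $n$.*

*(a) If $\Pi$ has an exact solution whose length lies in $[(1-\gamma/8)n,\,n]$, then $\log K_n(\theta)\ge(2-\gamma/2)n$.*

*(b) If $\log K_n(-\theta)\ge(2-\gamma)n$, then $\Pi$ has an $\eta$-solution of length $n$.*

*Proof.* Add the trivial triples $(e,w,w)$ to $\mathcal R$, and enumerate $\mathcal R$ as $(a_j,b_j,c_j)$, $j=1,2,\dots$. Let $\mathcal A=\{\pm1\}^{W\times\{1,2\}}$. A letter $\zeta=(\zeta_w^p)$ has one bit for each $w\in W$ in each of two *rows* $p=1,2$.

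For two letters $\zeta,\hat\zeta$, put
$$\xi_w^p=\tfrac12\big(\zeta_w^p-\hat\zeta_w^p\big),\qquad\rho_w=\tfrac12\big(\zeta_w^1\hat\zeta_w^2-\zeta_w^2\hat\zeta_w^1\big).$$
These quantities take values in $\{0,\pm1\}$. Assign distinct powers of two $m_{w,p}\ge1$ to the pairs $(w,p)$ with $w\ne e$, and define
$$\begin{aligned}
\Lambda&=\sum_{w\ne e}\sum_pm_{w,p}\big[(\xi_e^p)^2-(\xi_w^p)^2\big],\\
Q&=\sum_j3^j\big[\xi^1_{c_j}\xi^2_{b_j}-\xi^1_{a_j}\xi^2_e\big],\\
H&=\frac1h\sum_{s\in S}|\rho_s-\rho_e|-|\rho_e|.
\end{aligned}$$
The functions $\Lambda,Q,H$ are symmetric, while $\rho_e$ is antisymmetric. The function $\Lambda$ will produce the permutations, $Q$ will check the equations, and $H$ and $\rho_e$ will check expansion.

Let $\alpha$ be the reciprocal of a large integer. Set $\gamma=\alpha^4$, $\theta=\alpha^{16}/2$ and
$$f=\frac\Lambda A+\alpha^8\mathbf 1\{\zeta\ne\hat\zeta\},\qquad
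g=\frac{-\Lambda+\alpha^2Q+\alpha^3(H+\rho_e)}A+\alpha^8\mathbf 1\{\zeta\ne\hat\zeta\}.$$
Here $A$ is an integer, depending only on $\Pi$, that makes both fractions at most $1/2$ in absolute value. In this proof, all constants in $O(\cdot)$ can be computed from $\Pi$ and are independent of $\alpha$ and $n$.

*1) Achievability.* Let $(\pi_w)$ be an exact solution of length $n_0$. To each $u\in(\{\pm1\}^2)^{n_0}$ associate the word $x$ with $x^p_{w,i}=u^p_{\pi_wi}$. For any two such words, reindexing the sums gives $\bar\Lambda=\bar Q=0$, and $\rho_{s,i}=\rho_{e,\pi_si}$.

Let $Z_+$ and $Z_-$ be the sets of positions at which $\rho_e=1$ and $\rho_e=-1$, with densities $z_+$ and $z_-$. These sets are disjoint, so $\partial Z_+$ and $\partial Z_-$ are both at least $h\min(z_+,z_-)$. Therefore
$$\bar H+|\bar\rho_e|=\frac{\partial Z_++\partial Z_-}h-2\min(z_+,z_-)\ge0.$$

Restrict $u$ to a GV code of relative distance at least $\alpha^8$. For small $\alpha$, its rate is at least $2-\gamma/4$. The resulting set of words is $\alpha^{16}$-admissible. Padding to length $n$ with a fixed letter leaves a $\theta$-admissible set of rate at least $(2-\gamma/4)(1-\gamma/8)\ge2-\gamma/2$.

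*2) Converse.* Let $\mathcal S$ be $(-\theta)$-admissible, with $|\mathcal S|\ge2^{(2-\gamma)n}$. On all pairs from $\mathcal S$, including equal pairs, (1) gives
$$\bar\Lambda\ge-O(\alpha^8),\qquad-\bar\Lambda+\alpha^2\bar Q+\alpha^3(\bar H+|\bar\rho_e|)\ge-O(\alpha^8).\tag{5}$$
Consequently,
$$|\bar\Lambda|=O(\alpha^2),\qquad\bar Q+\alpha(\bar H+|\bar\rho_e|)\ge-O(\alpha^2).\tag{6}$$

Call $x_e\in\{\pm1\}^{2n}$ the *input* of a word $x$, and call its other bits *outputs*. By the first inequality in (5), two members of $\mathcal S$ with the same input differ in $O(\alpha^8n)$ bits. Each input thus occurs at most $2^{O(\alpha^4n)}$ times. The inputs that occur therefore have density at least $2^{-O(\alpha^4n)}$ in the cube.

For $u\in\{\pm1\}^{2n}$, let $X(u)$ be a member of $\mathcal S$ whose input is nearest to $u$, and let $D(u)$ be the number of bits in which that input differs from $u$. For uniform $U$, the bounded differences inequality gives
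$$\Pr[D(U)=0]\le\exp\big(-(\mathbb E D(U))^2/n\big).$$
Hence $\mathbb E D(U)=O(\alpha^2n)$.

We now apply (6) to $X(U),X(\hat U)$ for several couplings $(U,\hat U)$. In each of them, both $U$ and $\hat U$ are uniform.

*Step 1: Each output copies an input bit.* Let the $2n$ pairs of corresponding bits of $U,\hat U$ be independent, with correlation $-1/2$. For an output bit $F=X(\cdot)^p_{w,i}$, let $\mathsf W_k(F)$ be its Fourier weight at degree $k$. Then
$$\mathbb E[F(U)F(\hat U)]+\tfrac12=\sum_k\Big(\big(-\tfrac12\big)^k+\tfrac12\Big)\mathsf W_k(F)\ge\tfrac38\big(1-\mathsf W_1(F)\big).$$
Since
$$\Lambda=\tfrac12\sum_{w\ne e}\sum_pm_{w,p}\big(\zeta_w^p\hat\zeta_w^p-\zeta_e^p\hat\zeta_e^p\big),$$
the first part of (6) shows that the sum of $1-\mathsf W_1(F)$ over all outputs is $O(\alpha^2n)$.

The Friedgut–Kalai–Naor theorem [18] states that a $\pm1$-valued function with $\mathsf W_1\ge1-\kappa$ differs from some signed coordinate function with probability at most an absolute constant times $\kappa$. So we can assign to each output an input bit that it *reads*, together with a sign, such that the expected number of outputs of $X(U)$ that differ from their assigned signed bit of $U$ is $O(\alpha^2n)$.

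*Step 2: The outputs form signed permutations.* The *load* of an input bit is the sum of the weights $m_{w,p}$ of the outputs $(w,p,i)$ that read it. The *target* of an input bit in row $p$ is $\sum_{w\ne e}m_{w,p}$.

Obtain $\hat U$ by flipping a fixed set $T$ of bits of $U$. The first part of (6) gives
$$\Big|\sum_{T}(\text{target}-\text{load})\Big|=O(\alpha^2n).$$
This holds for every $T$, and loads are integers. So the load equals the target for all but $O(\alpha^2n)$ input bits.

A sum of $|W|-1$ distinct powers of two cannot be written as a sum of fewer powers of two, and its representation with $|W|-1$ terms is unique. There are $2n(|W|-1)$ outputs in total. Hence, with $O(\alpha^2n)$ exceptions, an input bit in row $p$ is read by exactly one output $(w,p,i)$ for each $w\ne e$, and by no others.

After reassigning $O(\alpha^2n)$ outputs, we obtain signed permutation matrices $P_w^p$, with $P_e^p=I$, such that the words $Y(u)$ defined by $Y(u)_w^p=P_w^pu^p$ satisfy
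$$\mathbb E\,d_H\big(X(U),Y(U)\big)=O(\alpha^2).$$
By (6), every coupling with uniform marginals therefore satisfies
$$\mathbb E\big[\bar Q+\alpha(\bar H+|\bar\rho_e|)\big]\ge-O(\alpha^2).\tag{7}$$
Here and below, the functions are evaluated at $(Y(U),Y(\hat U))$. Define $\pi_w$ so that the nonzero entry in row $i$ of $P_w^1$ lies in column $\pi_wi$.

*Step 3: The equations hold.* With $\xi^p=(U^p-\hat U^p)/2$, we have $n\bar Q=(\xi^1)^{\mathsf T}E\,\xi^2$, where
$$E=\sum_j3^jE_j,\qquad E_j=(P^1_{c_j})^{\mathsf T}P^2_{b_j}-(P^1_{a_j})^{\mathsf T}.$$
Choose a maximal set $\mathcal M$ of nonzero entries of $E$ that lie in distinct rows and distinct columns. For each $(i,k)\in\mathcal M$, flip both $U_i^1$ and $U_k^2$ if $E_{ik}U_i^1U_k^2<0$. Flip no other bits. This map is an involution, so the result $\hat U$ is uniform.

Every entry of $\xi^1$ and $\xi^2$ has mean zero, and entries belonging to different members of $\mathcal M$ are independent. Thus
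$$n\,\mathbb E\bar Q=-\tfrac12\sum_{(i,k)\in\mathcal M}|E_{ik}|\le-\tfrac12|\mathcal M|.$$
By (7), $|\mathcal M|=O(\alpha n)$. Each row and column of $E$ has $O(1)$ nonzero entries, so $E$ has $O(\alpha n)$ nonzero entries in all.

The entries of each $E_j$ are integers in $[-2,2]$. An entry of $\sum_j3^jE_j$ can therefore vanish only if it vanishes in every $E_j$. So each $E_j$ has $O(\alpha n)$ nonzero entries.

The triple $(e,w,w)$ now shows that $P_w^1$ and $P_w^2$ differ in $O(\alpha n)$ rows. The other triples then give $d_H(\pi_a\pi_b,\pi_c)=O(\alpha)$.

*Step 4: The permutations expand.* Given $Z\subseteq[n]$ of density $z$, set
$$\hat U_i=(-U_i^2,U_i^1)\quad(i\in Z),\qquad\hat U_i=(U_i^2,-U_i^1)\quad(i\notin Z).$$
Then $\rho_e=1$ on $Z$ and $\rho_e=-1$ elsewhere.

We have $\xi_i^1\xi_i^2=0$ at every position. For $i\ne k$, the entries $\xi_i^1$ and $\xi_k^2$ are independent with mean zero. Hence $\mathbb E\bar Q=0$.

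Whenever row $i$ of $P_s^1$ equals row $i$ of $P_s^2$, we have $\rho_{s,i}=\rho_{e,\pi_si}$. Hence $\bar H=\frac2h\partial Z-1+O(\alpha)$. Substitution in (7) gives
$$\frac2h\,\partial Z-1+|2z-1|\ge-O(\alpha).$$
That is, $\partial Z\ge h\min(z,1-z)-O(\alpha)$.

Thus $(\pi_w)$ is an $O(\alpha)$-solution. Choosing $\alpha$ small enough proves (b). ∎

## IV. Consequences in the Asymptotic Regime

We first combine the two reductions.

**Lemma 1.** *From $\ell\ge3$, $\Pi$ and a rational $\eta>0$, one can compute a rational channel, integers $t\ge2$ and $r$, and a rational $\delta_0>0$ such that, for all sufficiently large $n$:*

*(a) if $\Pi$ has an exact solution whose length lies in $[(t-1)n,\,tn]$, then $\frac1n\log M_n^*(\delta_0n)\ge r+1$;*

*(b) if $\Pi$ has no $\eta$-solution of length $tn$, then $\frac1n\log M_n^*(1)\le r$.*

*Proof.* Apply Theorem 2 and put $t=8/\gamma$. In case (a), $\log K_{tn}(\theta)\ge(2t-4)n$. In case (b), $\log K_{tn}(-\theta)<(2t-8)n$. Apply Theorem 1 to the alphabet $\mathcal A^t$, with $f$ and $g$ averaged over the $t$ components, and take $r=B+2t-7$. Section II-A supplies the channel. ∎

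Our permutation systems come from groups with Kazhdan's property (T). If $\Gamma$ is such a group and $S$ is a finite generating set, there is a rational $h\in(0,1]$ such that the left multiplications by $S$ are $(h,0)$-expanding on every finite quotient of $\Gamma$ [19].

Given permutations $(a_s)_{s\in S}$, the *defect* of a permutation $\phi$ is $\sum_sd_H(\phi a_s,a_s\phi)$. Parts (i)–(iii) of the next lemma are a quantitative form of the construction of Kun and Thom [16]; see also [20].

**Lemma 2.** *Let $\Gamma$ have property (T), let $S$ be a finite generating set, and let $0<h\le1$. There are constants $C,\epsilon_0>0$ and a finite set $\mathcal R_\Gamma$ of words in $S^{\pm1}$, all trivial in $\Gamma$, with the following property.*

*Let $0<\epsilon\le\epsilon_0$. Let $(a_s)_{s\in S}$ be $(h,\epsilon^3)$-expanding permutations of $[n]$ with $d_H(v(a),\mathrm{id})\le\epsilon^3$ for all $v\in\mathcal R_\Gamma$. Then there are a finite group $G$ and permutations $(\phi_g)_{g\in G}$ of defect at most $\epsilon$, with $\phi_1=\mathrm{id}$, such that:*

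*(i) $d_H(\phi_g\phi_{g'},\phi_{gg'})\le C\epsilon$ for all $g,g'$;*

*(ii) $d_H(\phi_g,\phi_{g'})\ge1-C\epsilon$ for $g\ne g'$;*

*(iii) every permutation of defect at most $\epsilon$ is within $C\epsilon$ of some $\phi_g$;*

*(iv) if $(b_s)_{s\in S}$ is $(h,\epsilon)$-expanding and $d_H(b_s,\phi_{\beta_s})\le C\epsilon$ for all $s$, then the subgroup generated by the $\beta_s$ has order between $0.9n$ and $1.1n$.*

*Proof.* See Appendix A. ∎

If permutations $b_j$ of defect at most $\epsilon$ correspond to elements $\beta_j$ under (iii), then (i) gives, for every word $v$,
$$d_H\big(v(b),\phi_{v(\beta)}\big)\le3C|v|\epsilon.\tag{8}$$
By (ii), a fixed relation that the $b_j$ satisfy up to distance $\epsilon$ is therefore satisfied exactly by the $\beta_j$, once $\epsilon$ is small.

### A. Nonexistence of the Limit

**Theorem 3.** *For every $\ell\ge3$, there are a discrete memoryless channel with rational transition probabilities, an integer $r$ and a number $\delta_0>0$ such that*
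$$\limsup_{n\to\infty}\tfrac1n\log M_n^*(\delta_0n)\ge r+1,\qquad\liminf_{n\to\infty}\tfrac1n\log M_n^*(1)\le r.$$
*In particular, neither $\frac1n\log M_n^*(1)$ nor $\frac1n\log M_n^*(\delta n)$, for any $0<\delta\le\delta_0$, converges.*

*Proof.* Let $\Gamma=\mathrm{SL}_5(\mathbb F_5[T])$. We use three known facts.

- It has property (T), being a lattice in $\mathrm{SL}_5(\mathbb F_5((1/T)))$ [19].
- It is finitely presented [21].
- Each finite quotient is the quotient of $\mathrm{SL}_5(\mathbb F_5[T]/\mathfrak q)$ by a group of scalar matrices, for some nonzero ideal $\mathfrak q$. This combines Bass's description of normal subgroups [22] with the congruence subgroup theorem [23].

The scalars satisfy $c^5=1$, so they form a $5$-group. The order of a finite quotient is therefore a power of $5$ multiplied by
$$\prod_{\mathfrak p\mid\mathfrak q}\prod_{i=2}^5\big(1-|\mathbb F_5[T]/\mathfrak p|^{-i}\big).$$
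This product is at most $1$. Extending it over all primes and using the Euler product for $\mathbb F_5[T]$ shows that it is at least $\prod_{i=2}^5(1-5^{1-i})>3/4$. Hence
$$\text{every finite quotient of }\Gamma\text{ has order in }\bigcup_{k\ge0}\big[\tfrac34\,5^k,\ 5^k\big].\tag{9}$$

Fix a finite presentation of $\Gamma$ with generating set $S$, and take $h$ as above. Let $\Pi$ have unknowns $a_s,b_s$ for $s\in S$, and one more unknown $c$. It requires that $(a_s)$ be expanding, that $(a_s)$ satisfy the defining relations of $\Gamma$ and the relations $\mathcal R_\Gamma$, and that
$$b_s=ca_sc^{-1},\qquad a_sb_{s'}=b_{s'}a_s\qquad(s,s'\in S).$$
Every finite quotient of $\Gamma$ carries an exact solution, namely $a_s(x)=sx$, $b_s(x)=xs^{-1}$ and $c(x)=x^{-1}$. So there are exact solutions of arbitrarily large length.

Now fix a small $\epsilon$, and then a much smaller $\eta$. In an $\eta$-solution of length $N$, the $a_s$ satisfy the hypotheses of Lemma 2. The $b_s$ have defect at most $\epsilon$. Being close to a simultaneous conjugate of the $a_s$, they are $(h,\epsilon)$-expanding and satisfy the defining relations of $\Gamma$ up to distance $\epsilon$.

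By (8) and (ii), the corresponding elements $\beta_s$ generate a quotient of $\Gamma$. By (iv), its order lies in $[0.9N,1.1N]$. If $N\in[\frac32\,5^k,\ 3\cdot5^k]$, this order lies in $[1.35\cdot5^k,\ 3.3\cdot5^k]$, contrary to (9). So there are no $\eta$-solutions of these lengths.

Each of the two cases of Lemma 1 thus occurs for infinitely many $n$. ∎

### B. Uncomputability

We use Slobodskoi's theorem [24] in the form given in [25, Theorem 2.1]. There is a finitely presented group $\Gamma_0$ for which the set of words that are nontrivial in some finite quotient is recursively enumerable but not decidable. We say that such words *survive*.

**Theorem 4.** *Fix $\ell\ge3$. From a word $v$ in the generators of $\Gamma_0$, one can compute a rational channel, an integer $r$ and a rational $\delta_0>0$ such that*
$$\begin{aligned}
v\text{ survives}&\ \Longrightarrow\ \liminf_{n\to\infty}\tfrac1n\log M_n^*(\delta_0n)\ge r+1,\\
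v\text{ does not survive}&\ \Longrightarrow\ \limsup_{n\to\infty}\tfrac1n\log M_n^*(1)\le r.
\end{aligned}$$
*Consequently, no algorithm that takes a rational channel matrix as input approximates the upper limit of $\frac1n\log M_n^*(1)$ to within $1/3$. The same holds for the lower limit.*

*Proof.* Let $\Gamma=\mathrm{EL}_3(\mathbb Z\langle x,y\rangle)$ be the group generated by the elementary $3\times3$ matrices over the free ring on two generators. It has property (T) [26].

Let $D_i$ be the diagonal matrix with $1$ in position $i$ and $-1$ in the other two positions. Let $S$ consist of the $D_i$ and the products $e_{ij}(\sigma)D_i$, where $i\ne j$ and $\sigma\in\{1,x,y\}$. These elements are involutions and generate $\Gamma$.

The ring of $k\times k$ matrices over $\mathbb F_p$ is generated by two elements. Hence $\Gamma$ maps onto $\mathrm{SL}_{3k}(\mathbb F_p)$ for every $k$ and every prime $p$. For odd $p$, each element of $S$ has an image of order exactly two.

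Let $\Pi_v$ have unknowns $a_s,c_s$ for $s\in S$, an unknown $b_j$ for each generator of $\Gamma_0$, and one more unknown $\tau$. It requires that $(a_s)$ be expanding and satisfy $\mathcal R_\Gamma$, that $(b_j)$ satisfy the defining relations of $\Gamma_0$, and that
$$a_sb_j=b_ja_s,\qquad a_s=c_s\,[\tau,v(b)]\,c_s^{-1}\qquad\text{for all }s,j.\tag{10}$$

*1) Suppose that $v$ survives,* say in a finite quotient $F$. In the wreath product $F'=\mathbb Z_2\wr F$, the commutator of the image of $v$ with the generator of one copy of $\mathbb Z_2$ has order two.

Put $k=|F'|$. Two copies of the regular representation and an identity block embed $F'$ in $\mathrm{SL}_{3k}(\mathbb F_p)$ for every odd prime $p$. On the set $\mathrm{SL}_{3k}(\mathbb F_p)$, let the $a_s$ act by left multiplication. Let the $b_j$ and $\tau$ act by right multiplication with the inverses of the corresponding elements of $F'$.

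Each $a_s$, and also $[\tau,v(b)]$, is an involution without fixed points. These permutations are therefore conjugate, which provides the $c_s$. We have an exact solution of length
$$|\mathrm{SL}_{3k}(\mathbb F_p)|=(1+o(1))\,p^{9k^2-1}.$$
Ratios of consecutive primes tend to one. So, for any fixed $t$, such a length lies in $[(t-1)n,tn]$ for every large $n$.

*2) Suppose that $v$ does not survive.* Put $\epsilon=\kappa/(|v|+1)$, where $\kappa$ is a small rational constant independent of $v$. Choose $\eta\le\epsilon^3$ so that, in an $\eta$-solution, all the listed equations hold up to distance $\epsilon^3$. Such an $\eta$ can be computed from $|v|$.

Assume that there is an $\eta$-solution of length $N\ge2$. Lemma 2 applies, and the $b_j$ have defect at most $\epsilon$. The elements $\beta_j$ satisfy the defining relations of $\Gamma_0$, so they define a homomorphism from $\Gamma_0$ to a finite group. Hence $v(\beta)=1$.

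By (8) and (10), every $a_s$ is within $O(\kappa)$ of the identity, with a constant independent of $v$. For a set $Z$ of size $\lfloor N/2\rfloor$, this gives $\partial Z=O(\kappa)$, whereas expansion requires $\partial Z\ge h/3-\eta$. This is a contradiction for small $\kappa$.

Lemma 1, applied to $\Pi_v$ and $\eta$, proves the two implications. An approximation to within $1/3$, compared with $r+1/2$, would decide whether $v$ survives. ∎

**Corollary 1.** *Fix $\ell\ge3$. Suppose that an algorithm, given a rational channel, lists valid rational upper bounds on $\limsup_n\frac1n\log M_n^*(1)$. Then, for some channel, every listed bound exceeds the true value by at least one bit.*

*Proof.* Suppose not. For the channel of Theorem 4, the algorithm would eventually list a bound below $r+1$ exactly when $v$ does not survive. The surviving words and the other words would then both be recursively enumerable, so survival would be decidable. ∎

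The corollary applies to any effective hierarchy of linear or semidefinite programming bounds.

## V. Conclusion and Future Work

For list size one, products of codes make $\frac1n\log M_n^*$ converge to its supremum, so the zero-error formula of [1] describes a true limit. For every list size $\ell\ge3$, we have shown that convergence can fail and that neither the upper nor the lower limit can be approximated from the channel matrix. Several questions remain open.

- Our construction needs two ways to split $\ell+1$ codewords between two fibers. It says nothing about $\ell=2$, or about the computability of the Shannon capacity of a graph.
- Theorem 4 treats the channel as part of the input. It does not exhibit a single channel whose list capacity is an uncomputable real number.
- Our alphabets are very large. The results leave open whether the limit exists in small symmetric cases, such as perfect hashing.

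## Appendix A: Proof of Lemma 2

Constants in this appendix depend only on $\Gamma$, $S$ and $h$. Let $\mathcal P$ be the set of permutations of defect at most $\epsilon$. The first three steps follow the method of [16], with Ozawa's identity supplying the quantitative estimate.

*1) Members of $\mathcal P$ are either close or far apart.* Let $\phi,\psi\in\mathcal P$ and $Z=\{i:\phi i=\psi i\}$. If $i\in Z$ and both permutations commute with $a_s$ at $i$, then $a_si\in Z$. Hence $\partial Z\le4\epsilon$, and expansion gives
$$d_H(\phi,\psi)\le5\epsilon/h\qquad\text{or}\qquad d_H(\phi,\psi)\ge1-5\epsilon/h.\tag{11}$$

*2) A permutation of defect at most $2\epsilon$ is within $O(\epsilon)$ of $\mathcal P$.* Put $\Delta=\sum_{s\in S}(2-s-s^{-1})$. By Ozawa's theorem [27], there are $\lambda\in(0,1]$ and finitely many $\chi_j\in\mathbb R[\Gamma]$ with
$$\Delta^2-\lambda\Delta=\sum_j\chi_j^*\chi_j.$$
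Lift this identity to the group ring of the free group on $S$. The two sides then differ by a finite linear combination of terms $v-v'$, where $v$ and $v'$ are equal in $\Gamma$. Let $\mathcal R_\Gamma$ consist of the corresponding words $v'v^{-1}$.

The free group acts on $n\times n$ matrices by $(sF)(i,k)=F(a_s^{-1}i,a_s^{-1}k)$. This action is orthogonal for the inner product
$$\langle F,F'\rangle=\frac1n\sum_{i,k}F(i,k)F'(i,k).$$
Write $\mathcal E(F)=\langle\Delta F,F\rangle=\sum_s\|sF-F\|^2$.

Let $F$ be doubly stochastic. Each matrix $(v-v')F$ has entries in $[-1,1]$ and is supported on a union of at most $\epsilon^3n$ rows and $\epsilon^3n$ columns. Thus $|\langle(v-v')F,F\rangle|\le2\epsilon^3$, and
$$\|\Delta F\|^2\ge\lambda\,\mathcal E(F)-O(\epsilon^3).$$
The operator $L=1-\Delta/(4|S|)$ preserves doubly stochastic matrices and satisfies $0\le L\le1$. Therefore
$$\mathcal E(LF)\le\langle\Delta LF,F\rangle\le\Big(1-\frac\lambda{4|S|}\Big)\mathcal E(F)+O(\epsilon^3),\qquad\|LF-F\|^2\le\mathcal E(F).$$

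Let $\phi$ have defect at most $2\epsilon$, and let $F_0$ be the indicator matrix of its graph. Then $\mathcal E(F_0)\le4\epsilon$. For $F=L^{\lceil1/\epsilon\rceil}F_0$ and small $\epsilon$, the last display gives
$$\mathcal E(F)=O(\epsilon^3),\qquad\|F-F_0\|=O(\sqrt\epsilon).$$

Choose $\sigma$ uniformly in $[1/2,3/4]$, and put $T=\{(i,k):F(i,k)>\sigma\}$. This is the graph of a partial injection. It differs from the graph of $\phi$ in at most $16n\|F-F_0\|^2=O(\epsilon n)$ points.

At most $n$ entries of $F$ exceed $1/2$, so the Cauchy–Schwarz inequality gives
$$\mathbb E\,|sT\triangle T|\le4\sqrt2\,n\,\|sF-F\|=O(\epsilon^{3/2}n).$$
Fix $\sigma$ with $\sum_s|sT\triangle T|=O(\epsilon^{3/2}n)$. The domain $Z$ of $T$ has more than $n/2$ points and satisfies $\partial Z=O(\epsilon^{3/2})$. By expansion, it misses only $O(\epsilon^{3/2}n)$ points.

Any extension of $T$ to a permutation thus has defect $O(\epsilon^{3/2})\le\epsilon$ and is within $O(\epsilon)$ of $\phi$.

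*3) The group.* By (11), the relation $d_H<1/2$ is an equivalence relation on $\mathcal P$. Let $G$ be its set of classes, and choose representatives $\phi_g$, using $\mathrm{id}$ for its own class.

A product $\phi_g\phi_{g'}$ has defect at most $2\epsilon$. By step 2 and (11), it is within $O(\epsilon)$ of exactly one class, which we call $gg'$. The representatives of $(gg')g''$ and $g(g'g'')$ are both within $O(\epsilon)$ of $\phi_g\phi_{g'}\phi_{g''}$, so the product is associative. Inversion preserves defect and supplies inverses. This proves (i)–(iii).

*4) The order of the subgroup.* Let $(\pi_s)$ be $(h,\epsilon)$-expanding, let $\kappa$ be any function on $[n]$, and let $I,I'$ be independent and uniform on $[n]$. Apply expansion to a uniformly random union of level sets of $\kappa$, and use $\min(z,1-z)\ge z(1-z)$. This gives
$$\frac h4\Pr[\kappa(I)\ne\kappa(I')]\le\frac12\sum_s\Pr[\kappa(\pi_sI)\ne\kappa(I)]+\epsilon.\tag{12}$$
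Let $G'$ be the subgroup in (iv), and put $O_i=\{\phi_gi:g\in G'\}$. We apply (12) twice, each time to the first element of a set in a random order, as in min-wise hashing [28].

First, order $G'$ uniformly at random. Let $\kappa_g(i)$ be the first $g'\in G'$ with $\phi_{g'}i=\phi_gi$. For fixed $s$ and $i$, put
$$\mathcal B=\{g\in G':\phi_ga_si\ne a_s\phi_gi\}.$$
If none of $g$, $\kappa_g(i)$ and $\kappa_g(a_si)$ lies in $\mathcal B$, then each of the last two is a candidate in the definition of the other, so they are equal. When $g$ is uniform on $G'$, each of these three elements is uniform on $G'$. Since every $\phi_g$ has defect at most $\epsilon$, it follows that
$$\sum_s\Pr[\kappa_g(a_sI)\ne\kappa_g(I)]\le3\epsilon.$$
Averaging (12) over $g$ and the order gives $\Pr[\kappa_g(I)\ne\kappa_g(I')]=O(\epsilon)$.

By (ii), for a fixed order and fixed $g'\ne g$, we have $\Pr[\kappa_g(I')=g']\le C\epsilon$. Hence $\Pr[\kappa_g(I)\ne g]=O(\epsilon)$. The number of $g$ with $\kappa_g(i)=g$ is $|O_i|$, so
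$$\mathbb E|O_I|\ge(1-O(\epsilon))|G'|.\tag{13}$$
In particular, $|G'|\le(1+O(\epsilon))n$.

Secondly, (i) gives $d_H(\phi_gb_s,\phi_{g\beta_s})\le2C\epsilon$ for every $g\in G'$. Hence
$$\mathbb E|O_{b_sI}\triangle O_I|=O(\epsilon|G'|).$$
By (13), we also have $|O_I|\ge|G'|/2$ except with probability $O(\epsilon)$.

Order $[n]$ uniformly at random, and let $\kappa(i)$ be the first element of $O_i$. Then
$$\Pr[\kappa(b_sI)\ne\kappa(I)]=\mathbb E\,\frac{|O_{b_sI}\triangle O_I|}{|O_{b_sI}\cup O_I|}=O(\epsilon).$$
By (12), applied to $(b_s)$, we obtain $\Pr[\kappa(I)=\kappa(I')]\ge1-O(\epsilon)$.

On the other hand, each fixed point of $[n]$ lies in $O_{I'}$ with probability at most $|G'|/n$. So $\Pr[\kappa(I)=\kappa(I')]\le|G'|/n$, and therefore $|G'|\ge(1-O(\epsilon))n$. Taking $\epsilon_0$ small proves (iv). ∎
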